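\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vq}{\boldsymbol{q}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vX}{\boldsymbol{X}}
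\newcommand{\one}{\boldsymbol{1}}
\newcommand{\sA}{\mathsf{a}}
\newcommand{\sB}{\mathsf{b}}
\newcommand{\sC}{\mathsf{c}}
\newcommand{\sD}{\mathsf{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{Bernoulli Fr\'echet classes:\\ monotonicity in the margins and sharp bounds\\ for the number of faces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main result of this paper describes how the polytope $\FF_d(p)$ of $d$-dimensional Bernoulli distributions with common mean $p$ changes with $p$. Outside a finite set of rational critical values, the number of its faces of each dimension, and every coefficient of its $\sC\sD$-index, is a nondecreasing function of $p\in(0,1/2)$. The number of extremal points is strictly larger after each critical value than before it. The same holds, again with finitely many exceptional points, for unequal means moving on a straight line towards $(1/2,\ldots,1/2)$. Two applications follow. First, we give a formula for the number of extremal points at non-critical margins, and we show that $\FF_d(p)$ runs through at least $2^{d-2}$ combinatorial types. Second, we determine the exact maximum of each face number over all margins, in terms of the numbers of spanning sets of sign vectors, and its exact minimum over generic margins.
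\end{abstract}

\section{Introduction}

This paper studies how the class $\FF_d(p)$ of joint distributions of $d$ Bernoulli variables with mean $p$ depends on $p$. The class is a convex polytope \citep{FS18}. \citet{FS22} represent its elements by polynomials, and they remark that the polynomials which occur do not depend on $p$. The polytope does depend on $p$. For example, $\FF_4(p)$ has $42$, $52$, $130$ and $146$ extremal points on the four open intervals into which $1/4$, $1/3$ and $2/5$ divide $(0,1/2)$. We ask whether, in every dimension, the polytope becomes more complex as $p$ moves towards $1/2$. Extremal points are destroyed as well as created along the way, and some exceptions are needed, since $\FF_4(2/5)$ has only $118$ extremal points.

We prove that the answer is positive, apart from finitely many rational values of $p$ that we call critical. If $0<p<p'<1/2$ and $p'$ is not critical, then $\FF_d(p')$ has at least as many faces of each dimension as $\FF_d(p)$. It also has at least as many chains of faces of any prescribed dimensions, and its $\sC\sD$-index is at least as large coefficient by coefficient. If $[p,p']$ contains a critical value, then $\FF_d(p')$ has strictly more extremal points. The theorem holds for the classes $\FF_d(\vp)$ with unequal means too, along every ray from $(1/2,\ldots,1/2)$. The classes on a ray are, up to scale, parallel sections of one unbounded polyhedron. The key step is a reflection of the tangent cone at each vertex of this polyhedron, which matches the faces that are lost with some of the faces that are gained.

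The first application concerns extremal points. They generate the class and carry the bounds for linear risk functionals, and much of the recent work on these classes aims at constructing them \citep{FS22,MS23,FS26}. At non-critical margins we express their number as a sum of positive terms, indexed by certain points and lines in the space of polynomials. Each term enters at one value of $p$ and stays up to $1/2$. We also show that the polytopes $\FF_d(p)$ have at least $2^{d-2}$ different combinatorial types.

The second application is an extremal problem: which margins give the most faces, and which give the fewest? For two-way tables this is a classical subject, see \citet{KW68} and \citet{Bo72}. The classes $\FF_d(\vp)$ are the axial transportation polytopes of format $2\times\cdots\times2$. For multi-way tables see \citet{YKK84}, and the computer catalogue of small three-way formats in \citet{DKOS09}. For every $d$ we find the maximum of each face number over all $\vp\in(0,1)^d$. The largest number of extremal points is $14$, $344$ and $29{,}856$ for $d=3,4,5$, and it is attained only within distance $d^{-(1/2+o(1))d}$ of $(1/2,\ldots,1/2)$. Among generic margins, all face numbers are minimized by a product of simplices with $2^{d(d-1)/2}$ extremal points.

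For generic margins the number of extremal points is the number of simplices, spanned by vertices of the cube, that contain $\vp$. Its monotonicity is then a discrete form of the theorem of \citet{Liu90} on the simplicial depth of symmetric absolutely continuous distributions. For points in general position, the change of the face numbers across a wall is described by \citet{Lee91} and \citet{We01}. Equal margins are never generic, and our contribution is a monotonicity theorem that allows arbitrary degeneracy and controls the whole $\sC\sD$-index. The unbounded polyhedron we use is the Lawrence polyhedron studied by \citet{HS02}. We also use the sweeping argument of \citet{St94} and \citet{Lee11}, whose short proof we include, and an inequality of \citet{EK07}.

Section \ref{sec:prel} defines the critical margins and recalls how faces are counted. Section \ref{sec:main} proves the monotonicity theorem, and Section \ref{sec:count} counts the extremal points. Section \ref{sec:bounds} gives the sharp bounds. It ends with two examples showing that monotonicity can fail if a single mean is moved, or if the variables are not binary. Final comments are in Section \ref{sec:concl}.

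\section{Preliminaries and motivation}\label{sec:prel}

\subsection{Notation}

We assume $d\geq2$ unless otherwise stated. For $\vp\in(0,1)^d$, let $\FF_d(\vp)$ be the class of probability mass functions (pmfs) on $\{0,1\}^d$ with mean vector $\vp$. We put $\FF_d(p)=\FF_d(p\one)$, where $\one=(1,\ldots,1)$, and we write $\vo=\one/2$. The means need not be rational.

We code an outcome $\vx$ by the sign vector $\vz=\one-2\vx\in\ZZ=\{-1,1\}^d$, and we put $\vu=\one-2\vp$. The set $\ZZ$ consists of $n=2^{d-1}$ antipodal \emph{pairs} $\pm\vz_1,\ldots,\pm\vz_n$, where each $\vz_i$ has last coordinate $1$. A function $w$ on $\ZZ$ is \emph{even} if $w(\vz)=w(-\vz)$. We denote by $\mathcal V_d$ the set of nonsingular $d\times d$ matrices with entries $\pm1$.

The \emph{coefficient vector} $\va\in\RR^n$ of a pmf $f$ is given by
\[
a_i=f(\vz_i)-f(-\vz_i).
\]
These are the coefficients of the polynomial of $f$ in \citet{FS26} and, apart from the constant term, in \citet{FS22}. Pairs thus correspond to monomials. A pmf is of \emph{type-0} if its support contains no pair.

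\subsection{The polytope $\FF_d(\vp)$ and its critical margins}

In this notation
\[
\FF_d(\vp)=\Big\{f\in\RR^{\ZZ}:\ f\geq0,\ \sum_{\vz}f(\vz)\vz=\vu,\ \sum_{\vz}f(\vz)=1\Big\}.
\]
The class contains the product pmf, which is positive, so its dimension is $2^d-d-1$. Its nonempty faces correspond to the supports of its pmfs, ordered by inclusion. A pmf is extremal if and only if its support is affinely independent. We denote by $N_k(\vp)$ the number of $k$-dimensional faces, and by $N_k(p)$ the same number for equal means.

\begin{definition}
A vector $\vp\neq\vo$ is \emph{critical} if some pmf in $\FF_d(\vp)$ has a linearly independent support in $\ZZ$, and it is \emph{regular} otherwise. A vector $\vp$ is \emph{generic} if $\vu$ is not in the affine hull of $d$ or fewer points of $\ZZ$.
\end{definition}

The generic vectors are regular and form a dense open set. The family of supports of $\FF_d(\vp)$ is constant in a neighbourhood of a generic vector.

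\begin{proposition}\label{prop:crit}
For $\vp\neq\vo$ the following are equivalent:
\begin{enumerate}
\item $\vp$ is critical;
\item $\|V^{-1}\vu\|_1=1$ for some $V\in\mathcal V_d$;
\item some pmf in $\FF_d(\vp)$ is supported on a hyperplane $\{\vz:\vy^\top\vz=1\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A linearly independent support can be completed to a basis of sign vectors, which gives 2. Conversely, given 2, we change the signs of some columns of $V$ so that $V^{-1}\vu\geq0$, and this vector is a pmf on the columns. Clearly 1 implies 3. Given 3, the same hyperplane supports an extremal pmf. Its support is affinely independent and lies in a hyperplane that misses the origin, so it is linearly independent.
\end{proof}

By condition 2, every ray from $\vo$ contains finitely many critical vectors, and the critical values of a common mean $p$ are rational. Condition 3 has a probabilistic meaning. After taking expectations and rescaling $\vy$, it says that $p\neq1/2$ is critical if and only if there are a Bernoulli vector $\vX$ with pmf in $\FF_d(p)$ and $\vy\in\RR^d$ such that
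\begin{equation}\label{eq:riskless}
\sum_{j=1}^dy_j=1\qquad\text{and}\qquad\sum_{j=1}^dy_jX_j=p\quad\text{almost surely.}
\end{equation}
In other words, some dependence structure makes some portfolio of the $d$ risks riskless.

\begin{example}\label{ex:three}
Let $d=3$, with $\vz_1=(1,1,1)$, $\vz_2=(-1,1,1)$, $\vz_3=(1,-1,1)$ and $\vz_4=(-1,-1,1)$. Up to scale, the only linear relation is $\vz_1-\vz_2-\vz_3+\vz_4=0$. It corresponds to the fundamental polynomial $1-x_1-x_2+x_1x_2$ of \citet{FS22}. Hence $\one$ has two representations by independent sign vectors, $\vz_1$ and $\vz_2+\vz_3-\vz_4$, with norms $1$ and $3$. The only critical value in $(0,1/2)$ solves $3(1-2p)=1$, so it is $p=1/3$.
\end{example}

\subsection{Counting faces and chains}

Let $P$ be a polytope of dimension $r$. A \emph{chain} is a sequence $F_1\subsetneq\cdots\subsetneq F_k=P$ of nonempty faces, with $k\geq1$. Let $\sA$ and $\sB$ be noncommuting variables. The \emph{weight} of the chain is the product $y_0y_1\cdots y_{r-1}$, where $y_i=\sB$ if the chain has a face of dimension $i$, and $y_i=\sA-\sB$ otherwise. The sum $\Psi(P)$ of all the weights is a polynomial in
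\[
\sC=\sA+\sB\qquad\text{and}\qquad\sD=\sA\sB+\sB\sA,
\]
called the $\sC\sD$-\emph{index} of $P$ \citep{BK91}. A point has index $1$, and a $k$-gon has index $\sC^2+(k-2)\sD$.

We write $\Phi\preceq\Phi'$ if $\Phi'-\Phi$ is a polynomial in $\sC$ and $\sD$ with nonnegative coefficients. If $\sA$ is replaced by $\sA+\sB$, the coefficients of $\Psi(P)$ become the numbers of chains with prescribed dimensions. Therefore $\Psi(P)\preceq\Psi(P')$ implies that $P'$ has at least as many chains of each kind as $P$, and in particular at least as many faces of each dimension.

We shall compare parallel sections. Let $P$ be a pointed polyhedron, possibly unbounded, and let $\ell$ be a linear function whose sublevel sets in $P$ are bounded. A level $t$ is \emph{admissible} if it is interior to $\ell(P)$ and no vertex has $\ell=t$. A face \emph{crosses} $t$ if it has points with $\ell<t$ and points with $\ell>t$. For admissible $t$, the nonempty faces of the polytope $P_t=P\cap\{\ell=t\}$ are the sections of the crossing faces, and taking the section lowers the dimension by one. So the chains of $P_t$ correspond to the chains of $P$ whose first face crosses $t$. Since $\ell$ is unbounded above on every unbounded face, the combinatorial type of $P_t$ depends only on which vertices of $P$ lie below $t$.

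If $P$ is a polytope, let $\Psi^+(P,t)$ be the total weight of the chains whose first face lies in $\{\ell>t\}$. Define $\Psi^-(P,t)$ in the same way with $\{\ell<t\}$. Then, for admissible $t$,
\begin{equation}\label{eq:split}
\Psi(P)=\Psi^+(P,t)+\Psi^-(P,t)+(\sA-\sB)\Psi(P_t).
\end{equation}

A \emph{vertex figure} $Q$ at a vertex $v$ is a bounded cross-section of the cone of feasible directions at $v$. Its nonempty faces correspond to the faces of $P$ of positive dimension through $v$, with dimension lowered by one. We evaluate the same linear function $\ell$ on $Q$.

\begin{proposition}\label{prop:cross}
Let $P$ be a pointed polyhedron and $\ell$ as above, with distinct values at the vertices. Let $t_-<t_+$ be admissible levels with exactly one vertex $v$ between them, and let $Q$ be a vertex figure at $v$. Then $0$ is an admissible level for $Q$, and
\begin{equation}\label{eq:cross}
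\Psi(P_{t_+})-\Psi(P_{t_-})=\Psi^+(Q,0)-\Psi^-(Q,0).
\end{equation}
\end{proposition}

\begin{proof}
The function $\ell$ is not constant on any edge, and $v$ is neither a minimum nor a maximum of $\ell$. So $0$ is admissible for $Q$. A face crosses $t_+$ but not $t_-$ exactly when it has positive dimension and $v$ is its lowest point. These faces correspond to the faces of $Q$ in $\{\ell>0\}$. In the same way, the faces that cross $t_-$ but not $t_+$ correspond to the faces of $Q$ in $\{\ell<0\}$. We obtain \eqref{eq:cross} by sorting the chains according to their first face.
\end{proof}

The next proposition is the positivity argument of \citet{St94}, in the sweeping form of \citet{Lee11}.

\begin{proposition}\label{prop:sweep}
Let $P$ be a polytope, and put $G(P,t)=\Psi^+(P,t)-\sB\Psi(P_t)$ for admissible $t$. Then $\Psi(P)\succeq0$, and
\[
G(P,t)\succeq G(P,t')\succeq0\qquad\text{for admissible }t\leq t'.
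\]
\end{proposition}

\begin{proof}
We use induction on $\dim P$, the case of a point being trivial. A small perturbation of $\ell$ does not change $G$ at two given admissible levels, so we may assume that $\ell$ has distinct values at the vertices.

If $t$ is just below the highest vertex, then $P_t$ is a vertex figure up to translation. Hence $\Psi^+(P,t)=\sB\Psi(P_t)$ and $G(P,t)=0$. Now we lower the level across one vertex $v$, with the notation of Proposition \ref{prop:cross}, and we write $\Psi^\pm=\Psi^\pm(Q,0)$. The chains that enter $\Psi^+(P,\cdot)$ are those whose first face has $v$ as its lowest point. Those that start with $v$ itself have total weight $\sB\Psi(Q)$, and the others have total weight $(\sA-\sB)\Psi^+$. By \eqref{eq:cross}, and by \eqref{eq:split} for $Q$,
\begin{align*}
G(P,t_-)-G(P,t_+)&=\sB\Psi(Q)+(\sA-\sB)\Psi^++\sB(\Psi^+-\Psi^-)\\
&=\sC\,\Psi^++\sB(\sA-\sB)\Psi(Q_0)\\
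&=\sC\,G(Q,0)+\sD\,\Psi(Q_0).
\end{align*}
The last expression is $\succeq0$ by induction, which proves the claim about $G$. Finally, if $t$ is just above the lowest vertex, then $\Psi^-(P,t)=\sB\Psi(P_t)$, and \eqref{eq:split} gives $\Psi(P)=G(P,t)+\sC\,\Psi(P_t)\succeq0$.
\end{proof}

\section{Main results}\label{sec:main}

Fix $\vp\neq\vo$. By dropping the normalization of the pmfs we obtain the unbounded polyhedron
\[
\LL=\Big\{f\in\RR^{\ZZ}:\ f\geq0,\ \sum_{\vz}f(\vz)\vz=\vu\Big\}.
\]
Its sections by total mass are the classes on the ray from $\vo$ through $\vp$. Precisely, for $t>\|\vu\|_\infty$,
\begin{equation}\label{eq:sections}
\LL\cap\Big\{\sum_{\vz}f(\vz)=t\Big\}=t\,\FF_d\Big(\vo+\frac{\vp-\vo}{t}\Big).
\end{equation}
The vertices of $\LL$ are its points with linearly independent support. So the section \eqref{eq:sections} contains a vertex if and only if its mean vector is critical.

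Several vertices may have the same total mass. To separate them we use
\begin{equation}\label{eq:ell}
\ell(f)=\sum_{\vz}w(\vz)f(\vz),\qquad w\text{ positive and even.}
\end{equation}
By linear independence, a vertex $v$ is determined by the set of pairs that its support meets. Hence the sums $v(\vz_i)+v(-\vz_i)$ determine $v$, and different vertices give different linear functions $\ell(v)$ of the even weights $w$. It follows that there are even weights, as close to $1$ as we wish, for which $\ell$ has distinct values at the vertices.

Although $\LL$ is not invariant under $\vz\mapsto-\vz$, it has a symmetry near each of its vertices.

\begin{proposition}\label{prop:reflect}
Let $v$ be a vertex of $\LL$ and let $\ell$ be as in \eqref{eq:ell}. There are a vertex figure $Q$ at $v$ and a linear involution $\iota$ such that
\[
\iota(Q)=Q\qquad\text{and}\qquad\ell(\iota g)=2-\ell(g)\quad\text{for all }g\in Q.
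\]
Moreover, $Q$ has a vertex at which $\ell=1$.
\end{proposition}

\begin{proof}
Let $A=\supp v$. This set is nonempty and linearly independent, so it is disjoint from $-A$. Put $B=\ZZ\setminus(A\cup-A)$. The cone of feasible directions at $v$ is
\[
T=\Big\{g\in\RR^{\ZZ}:\ \sum_{\vz}g(\vz)\vz=0,\ \ g(\vz)\geq0\text{ for }\vz\notin A\Big\}.
\]
Define
\[
(\iota g)(\vz)=
\begin{cases}
2g(-\vz)-g(\vz)&\text{if }\vz\in A,\\
g(\vz)&\text{if }\vz\in-A,\\
g(-\vz)&\text{if }\vz\in B.
\end{cases}
\]
This is a linear involution. It permutes the coordinates outside $A$, and it changes the sign of every difference $g(\vz)-g(-\vz)$. Therefore $\iota(T)=T$.

We have $\ell=\sigma+\delta$, where
\[
\sigma(g)=\sum_{\vz\in B}w(\vz)g(\vz)+2\sum_{\vz\in A}w(\vz)g(-\vz),\qquad
\delta(g)=\sum_{\vz\in A}w(\vz)\big(g(\vz)-g(-\vz)\big).
\]
Since $w$ is even, $\sigma\circ\iota=\sigma$ and $\delta\circ\iota=-\delta$. Since $A$ is linearly independent, an element of $T$ is determined by its coordinates outside $A$. Hence $\sigma>0$ on $T\setminus\{0\}$, and $Q=T\cap\{\sigma=1\}$ is a vertex figure. It is invariant under $\iota$, and on it $\ell=1+\delta$ and $\ell\circ\iota=1-\delta$.

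Finally, let $\vz\in A$. The indicator function of $\{\vz,-\vz\}$ belongs to $T$ and has only one nonzero coordinate outside $A$, so it spans an extreme ray of $T$. On this ray $\delta=0$.
\end{proof}

\begin{example}\label{ex:reflect}
We continue Example \ref{ex:three}, with $w=1$. The critical value $1/3$ comes from the vertex supported on the outcomes $100$, $010$ and $001$. Its figure $Q$ is a simplex, with one vertex for each of the outcomes $000$, $110$, $101$, $011$ and $111$. The values of $\ell$ at these vertices are $-2,1,1,1,4$, and they are symmetric about $1$. When $p$ passes $1/3$, one extremal point is lost and four are gained.
\end{example}

To include critical starting points we use the subdivision inequality of \citet{EK07}, in the following form. Let $P$ and $P'$ be full-dimensional polytopes in the same space. If the normal fan of $P'$ refines that of $P$, then $\Psi(P)\preceq\Psi(P')$. The resulting inequality for face numbers is elementary, because each cone of the coarser fan is subdivided into cones of its own dimension.

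\begin{proposition}\label{prop:semi}
For every $\vp\in(0,1)^d$ and all $\vq$ close enough to $\vp$, we have $\Psi(\FF_d(\vp))\preceq\Psi(\FF_d(\vq))$.
\end{proposition}

\begin{proof}
The two classes are full-dimensional in translates of the same linear space. If $\vq$ is close enough to $\vp$, every subset of $\ZZ$ whose convex hull contains $\one-2\vq$ also has $\one-2\vp$ in its convex hull. So for every extremal $f'\in\FF_d(\vq)$ there is an extremal $f\in\FF_d(\vp)$ with $\supp f\subseteq\supp f'$. The normal cone at an extremal pmf is generated by the functions $g\mapsto-g(\vz)$, with $\vz$ outside its support. Thus the normal cone at $f'$ is contained in the normal cone at $f$. The normal fan of $\FF_d(\vq)$ therefore refines that of $\FF_d(\vp)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\vp\in(0,1)^d$ with $\vp\neq\vo$, and let $\vp'=\vo+\lambda(\vp-\vo)$ with $0<\lambda<1$. If $\vp'$ is regular, then
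\[
\Psi(\FF_d(\vp))\preceq\Psi(\FF_d(\vp')).
\]
In particular $N_k(\vp)\leq N_k(\vp')$ for every $k$. If the closed segment $[\vp,\vp']$ contains no critical vector, the two classes are combinatorially equivalent. If it contains one, then $N_0(\vp)<N_0(\vp')$.
\end{theorem}

\begin{proof}
Assume first that $\vp$ is regular. By \eqref{eq:sections}, the two classes are, up to scale, the sections of $\LL$ of total mass $1$ and $1/\lambda$, and both levels are admissible. Choose $\ell$ as in \eqref{eq:ell}, with distinct values at the vertices, and with $w$ so close to $1$ that every vertex stays on its side of both levels. Then $\LL_1$ and $\LL_{1/\lambda}$ have the combinatorial types of the two classes. There is a vertex between the two levels if and only if $[\vp,\vp']$ contains a critical vector. If there is none, the two types coincide.

Otherwise we raise the level from $1$ to $1/\lambda$, one vertex at a time. Let $v$ be the only vertex between the admissible levels $t_-<t_+$, and let $Q$ and $\iota$ be given by Proposition \ref{prop:reflect}. By Proposition \ref{prop:cross}, the level $0$ is admissible for $Q$. Applying $\iota$, we see that the level $2$ is admissible too, and that
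\[
\Psi^-(Q,0)=\Psi^+(Q,2),\qquad\Psi(Q_0)=\Psi(Q_2).
\]
Hence \eqref{eq:cross} and Proposition \ref{prop:sweep} give
\[
\Psi(\LL_{t_+})-\Psi(\LL_{t_-})=\Psi^+(Q,0)-\Psi^+(Q,2)=G(Q,0)-G(Q,2)\succeq0.
\]
In the same step, the extremal points gained correspond to the vertices of $Q$ with $\ell>0$. Those lost correspond to the vertices with $\ell<0$, which $\iota$ matches with the vertices with $\ell>2$. The net gain is the number of vertices of $Q$ with $0<\ell<2$, and it is positive by Proposition \ref{prop:reflect}. This proves the theorem for regular $\vp$.

Now let $\vp$ be critical. Take a regular $\vq$ on the same ray, slightly farther from $\vo$, to which Proposition \ref{prop:semi} applies. By the first part,
\[
\Psi(\FF_d(\vp))\preceq\Psi(\FF_d(\vq))\preceq\Psi(\FF_d(\vp'))
\qquad\text{and}\qquad N_0(\vp)\leq N_0(\vq)<N_0(\vp').\qedhere
\]
\end{proof}

For equal means we obtain the answer to the question in the Introduction.

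\begin{corollary}\label{cor:equal}
The critical values divide $(0,1/2)$ into finitely many open intervals with rational endpoints. On each interval the combinatorial type of $\FF_d(p)$ is constant. From each interval to the next, no coefficient of the $\sC\sD$-index decreases, no face number decreases, and the number of extremal points strictly increases. In particular,
\[
N_k(p)\leq N_k(p')\qquad\text{whenever }0<p<p'<1/2\text{ and }p'\text{ is irrational.}
\]
\end{corollary}

\begin{remark}
The proof uses only that $\ZZ$ is finite, spans $\RR^d$, is symmetric about the origin and does not contain it. So Theorem \ref{thm:main} holds for the pmfs on any such set with a prescribed mean in the interior of its convex hull.
\end{remark}

\section{Counting the extremal pmfs}\label{sec:count}

We now count the extremal pmfs through their polynomials. For $S\subseteq\{1,\ldots,n\}$ let
\[
E_S=\Big\{\va\in\RR^n:\ \sum_{i=1}^na_i\vz_i=\vu,\ \ \supp\va\subseteq S\Big\}.
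\]
We call $\va$ a \emph{basic point} if $E_S=\{\va\}$ for some $S$. Equivalently, $\sum_ia_i\vz_i=\vu$ and the $\vz_i$ with $a_i\neq0$ are linearly independent. A \emph{basic line} is a line in $\RR^n$ that equals $E_S$ for some $S$. For a basic point $\va$, let $\nu(\va)$ be the number of indices $i$ such that the vectors indexed by the set $\supp\va\cup\{i\}$ are linearly independent. Along a ray from $\vo$, basic points and basic lines change only by a common scale factor.

For $\va\in\RR^n$, let $f_{\va}$ put mass $|a_i|$ on $\sign(a_i)\vz_i$. The pmfs with coefficient vector $\va$ are obtained by adding to $f_{\va}$ a nonnegative even function of total mass $1-\|\va\|_1$. This is the decomposition into a type-0 part and a palindromic part of \citet{MS23} and \citet{FS26}. The latter paper also constructs extremal pmfs by completing a pair, as in the first case of the proof below.

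\begin{theorem}\label{thm:count}
Let $\vp$ be regular, and let $L(\vp)$ be the number of basic lines that meet the ball $\{\|\va\|_1<1\}$. Then $\FF_d(\vp)$ has exactly $2L(\vp)$ extremal pmfs of type-0, and
\begin{equation}\label{eq:count}
N_0(\vp)=2L(\vp)+\sum_{\va\ \mathrm{basic},\ \|\va\|_1<1}\nu(\va).
\end{equation}
\end{theorem}

\begin{proof}
Let $f\in\FF_d(\vp)$ have coefficient vector $\va$.

Suppose first that $\supp f$ contains a pair $\pm\vz_i$, so that $\|\va\|_1<1$. The affine hull of $\supp f$ contains the origin, and so it is the linear span of $\supp f\setminus\{-\vz_i\}$. Hence $f$ is extremal if and only if this last set is linearly independent. This means that the whole even part of $f$ sits on $\pm\vz_i$, and that the vectors indexed by $\supp\va\cup\{i\}$ are linearly independent. The extremal pmfs of this kind are therefore counted by the sum in \eqref{eq:count}.

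Suppose now that $f$ is of type-0, so that $f=f_{\va}$ and $\|\va\|_1=1$. Let $S=\supp\va$. Then $f$ is extremal if and only if $\va$ is the only point $\va'\in E_S$ with
\[
\sum_{i\in S}\sign(a_i)a'_i=1.
\]
Near $\va$ in $E_S$, the left side is $\|\va'\|_1$. By regularity no basic point has norm $1$, so $\dim E_S\geq1$. Thus $f$ is extremal if and only if $E_S$ is a line along which the norm has nonzero slope at $\va$. By convexity of the norm, this holds if and only if $E_S$ is a line that meets the open unit ball.

Conversely, a basic line that meets the open unit ball contains exactly two points of norm $1$. For either point $\va$, the space $E_{\supp\va}$ is contained in the line and has positive dimension, so it equals the line. Each such line therefore gives two extremal pmfs, and different lines give different pmfs.
\end{proof}

\begin{example}
For $d=3$ and equal means there is one basic line. By Example \ref{ex:three} there are two basic points, of norms $1-2p$ and $3(1-2p)$, with $\nu=4$ and $\nu=3$. So $N_0(p)=6$ for $p<1/3$, and $N_0(p)=9$ for $1/3<p<1/2$. This agrees with the nine extremal pmfs of $\FF_3(2/5)$ listed by \citet{FS22}.
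\end{example}

\begin{example}\label{ex:four}
Let $d=4$, with equal means. Let $\vh_i$ and $\vh_{ij}$ be the sign vectors whose negative entries are in the indicated positions. The vectors $\vz_1,\ldots,\vz_8$ are the vertices of a three-dimensional cube. Their minimal dependent sets are the $12$ coplanar quadruples and $8$ quintuples. After division by $1-2p$, the basic points are as follows.
\[
\begin{array}{c|c|c|c|c}
\text{representation of }\one&\text{number}&\text{norm}&\nu&\text{critical value}\\ \hline
\one&1&1&8&\\
\frac12(\vh_1+\vh_2+\vh_3+\vh_4)&1&2&4&1/4\\
\vh_i+\vh_j-\vh_{ij}&6&3&7&1/3\\
2\vh_i-\sum_{j\neq i}\vh_{ij}&4&5&4&2/5
\end{array}
\]
There are $17$ basic lines through the first point, one for each quadruple and one for each of the five quintuples containing $\one$. The other $21$ basic lines come from the sets of five pairs that avoid $\pm\one$. The minimum of the norm is $2$ on three of them and $3$ on the remaining $18$. Formula \eqref{eq:count} gives
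\[
\begin{array}{c|cccc}
p&(0,\frac14)&(\frac14,\frac13)&(\frac13,\frac25)&(\frac25,\frac12)\\[2pt] \hline
N_0(p)&42&52&130&146
\end{array}
\]
At $p=2/5$ the section \eqref{eq:sections} contains four vertices of $\LL$. One is supported on the hyperplane $2x_1+x_2+x_3+x_4=2$. It has four descending edges, one for each of the outcomes $0000$, $0100$, $0010$ and $0001$. The other three are obtained by symmetry. So $N_0(2/5)=130-16+4=118$, and the regularity of $\vp'$ cannot be dropped from Theorem \ref{thm:main}.
\end{example}

\begin{corollary}
As $p$ varies in $(0,1/2)$, the number $N_0(p)$ takes at least $2^{d-2}$ values. In particular, the polytopes $\FF_d(p)$ have at least $2^{d-2}$ combinatorial types.
\end{corollary}

\begin{proof}
Let $R_d$ be the set of $p\in(0,1)$ for which \eqref{eq:riskless} has a solution. It is symmetric about $1/2$. It contains $1/2$, as we see by taking $X_2=1-X_1$. Let $(\vX,\vy)$ be a solution for $p\in R_d$. Let $\vX'$ be distributed as $(\vX,0)$ with probability $1/(1+p)$, and equal to $(0,\ldots,0,1)$ otherwise. All the means of $\vX'$ are $p/(1+p)$, and the weights $(\vy,p)/(1+p)$ show that $p/(1+p)\in R_{d+1}$. Since $p/(1+p)<1/2$, we get $\#R_{d+1}\geq2\,\#R_d+1$, and so $\#R_d\geq2^{d-1}-1$. Hence $(0,1/2)$ contains at least $2^{d-2}-1$ critical values, and Corollary \ref{cor:equal} applies.
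\end{proof}

\section{Sharp bounds for the number of faces}\label{sec:bounds}

Theorem \ref{thm:main} places the classes with the most faces near $\vo$, and the generic classes with the fewest faces near the boundary of the cube. We compute both extremes.

Put $m=n-d$. For $0\leq j\leq m$, let $s_j$ be the number of sets of $d+j$ pairs that span $\RR^d$. Let $s_j(\vp)$ be the number of sets of $d+j$ pairs whose union contains the support of some pmf in $\FF_d(\vp)$. Both numbers are $0$ for $j>m$. The polynomials
\[
W_j(x)=x^j\Big[(1+x)^n-(-1)^j(1+x)^{m-j}\Big],\qquad 0\leq j\leq m,
\]
have nonnegative coefficients.

\begin{proposition}\label{prop:generic}
If $\vp$ is generic, then
\[
\sum_{k\geq0}N_k(\vp)\,x^{k+1}=\sum_{j=0}^ms_j(\vp)\,W_j(x).
\]
In particular $N_0(\vp)=d\,s_0(\vp)+2s_1(\vp)$.
\end{proposition}

\begin{proof}
The linear span of $d-1$ sign vectors is the affine hull of these vectors and the antipode of one of them. So it does not contain $\vu$, and the support of every vertex of $\LL$ is a basis of $\RR^d$. Choose $\ell$ as in \eqref{eq:ell}, with distinct values at the vertices, and with $w$ so close to $1$ that every vertex stays on its side of the level $1$.

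Let $v$ be a vertex with support $A$. The cone of feasible directions at $v$ is an orthant with coordinates $g(\vz)$, $\vz\notin A$, so there are $n+m$ edges at $v$. Let $\vy$ solve $\vy^\top\vz=w(\vz)$ for $\vz\in A$. On this cone
\[
\ell(g)=\sum_{\vz\notin A}\big(w(\vz)-\vy^\top\vz\big)g(\vz).
\]
None of these coefficients vanishes, since $\ell$ is not constant on any edge. Those with $\vz\in-A$ are positive. In each of the $m$ pairs that miss $A$, the two coefficients have a positive sum, so at most one is negative. Let $e(v)\leq m$ be the number of negative coefficients.

The faces with lowest point $v$ correspond to the sets of ascending edges at $v$, and the faces with highest point $v$ to the sets of descending edges. A face crosses the level $1$ when its lowest point is below $1$ and it does not lie entirely below $1$. Therefore
\begin{equation}\label{eq:index}
\sum_{k\geq0}N_k(\vp)\,x^{k+1}=\sum_{v:\ \ell(v)<1}\Big[(1+x)^{n+m-e(v)}-(1+x)^{e(v)}\Big].
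\end{equation}

Let $S$ be a set of pairs, and let $\LL(S)$ be the face of $\LL$ consisting of the points supported in their union. We can always add equal masses to the two points of a pair. So $S$ supports a pmf of the class if and only if $\LL(S)$ is nonempty and its lowest vertex has $\ell<1$. A vertex $v$ is the lowest point of $\LL(S)$ exactly when $S$ contains the $d$ pairs that meet $\supp v$ and none of the $e(v)$ pairs with a negative coefficient. Hence
\begin{equation}\label{eq:sampling}
\sum_{j=0}^ms_j(\vp)\,x^j=\sum_{v:\ \ell(v)<1}(1+x)^{m-e(v)}.
\end{equation}
Multiplying \eqref{eq:sampling} by $(1+x)^n$ gives the first part of the sum in \eqref{eq:index}. Replacing $x$ by $-x/(1+x)$ in \eqref{eq:sampling} and multiplying by $(1+x)^m$ gives
\[
\sum_{j=0}^m s_j(\vp)(-x)^j(1+x)^{m-j}=\sum_{v:\ \ell(v)<1}(1+x)^{e(v)},
\]
which is the second part. The formula for $N_0$ is the coefficient of $x$.
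\end{proof}

Counting sets by their optimal basis, as in \eqref{eq:sampling}, is a standard device, see \citet{GW01}. When all the vertices lie below the level $1$, this identity is the relation between Lawrence polyhedra and matroid $h$-numbers found by \citet{HS02}.

\begin{theorem}\label{thm:upper}
For every $\vp\in(0,1)^d$ we have, coefficient by coefficient,
\[
\sum_{k\geq0}N_k(\vp)\,x^{k+1}\leq\sum_{j=0}^ms_j\,W_j(x).
\]
In particular $N_0(\vp)\leq d\,s_0+2s_1$. Equality holds for all $k$ if $\vp$ is generic and
\begin{equation}\label{eq:core}
\|V^{-1}(\one-2\vp)\|_1<1\qquad\text{for all }V\in\mathcal V_d.
\end{equation}
Condition \eqref{eq:core} defines a neighbourhood of $\vo$, and it is necessary for equality when $k=0$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:semi}, it is enough to prove the inequality for generic $\vp$. Then every set of pairs that supports a pmf spans $\RR^d$. So $s_j(\vp)\leq s_j$, and Proposition \ref{prop:generic} applies. Under \eqref{eq:core}, every spanning set of pairs supports a pmf, because it contains a basis. This gives equality. If \eqref{eq:core} fails, Proposition \ref{prop:crit} gives a critical vector on the segment $[\vp,\vo)$. Theorem \ref{thm:main} then gives a class with more extremal points than $\FF_d(\vp)$.
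\end{proof}

\begin{remark}
The region \eqref{eq:core} is very small. Let $\chi_d$ be the largest absolute value of an entry of $V^{-1}$, for $V\in\mathcal V_d$. Then
\[
\chi_d\|\vu\|_\infty\leq\max_{V\in\mathcal V_d}\|V^{-1}\vu\|_1\leq d^2\chi_d\|\vu\|_\infty.
\]
For the first inequality, permute the rows of $V$ so that the largest entry of $V^{-1}$ multiplies the largest coordinate of $\vu$. Then change the signs of the rows of $V$ so that no cancellation occurs in that coordinate of $V^{-1}\vu$. \citet{AV97} prove that $\chi_d=d^{(1/2+o(1))d}$. So all the margins with the largest number of extremal points lie within distance $d^{-(1/2+o(1))d}$ of $\vo$.

A random square sign matrix is nonsingular with probability tending to one \citep{Ko67}. Hence $s_1\sim\binom{n}{d+1}$ and $d\,s_0=o(s_1)$, and the largest number of extremal points is $(1+o(1))\,2^{d^2}/(d+1)!$.
\end{remark}

We denote by $\Delta_r$ the simplex of dimension $r$.

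\begin{theorem}\label{thm:lower}
If $\vp$ is generic, then $\FF_d(\vp)$ has at least as many faces of each dimension as
\[
\Pi_d=\Delta_1\times\Delta_3\times\Delta_7\times\cdots\times\Delta_{2^{d-1}-1}.
\]
In particular $N_0(\vp)\geq2^{d(d-1)/2}$. For some generic $\vp$ the class is combinatorially equivalent to $\Pi_d$.
\end{theorem}

\begin{proof}
We use induction on $d$, starting from $d=1$, where the class and $\Pi_1$ are points. Let $\vr\in(0,1)^{d-1}$ be generic, and let $\vq=(\vq',q_d)\in(0,1)^d$ be close enough to $(\vr,0)$. We claim that
\begin{equation}\label{eq:product}
\FF_d(\vq)\ \text{ is combinatorially equivalent to }\ \FF_{d-1}(\vr)\times\Delta_{2^{d-1}-1}.
\end{equation}
To build a pmf in $\FF_d(\vq)$, we may choose the conditional law given $X_d=1$ freely. If its mean vector is $\vm$, the conditional law given $X_d=0$ is an arbitrary pmf with mean vector $(\vq'-q_d\vm)/(1-q_d)$. This vector is close to $\vr$, uniformly in $\vm$, so its class has the same supports as $\FF_{d-1}(\vr)$. Thus a support of $\FF_d(\vq)$ consists of any support of $\FF_{d-1}(\vr)$ in the layer $x_d=0$, and any nonempty set in the layer $x_d=1$. This proves \eqref{eq:product}. Taking $\vq$ generic, we obtain the last assertion by induction.

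Now let $\vp$ be generic. A small perturbation does not change its class combinatorially. So we may assume that the ray from $\vo$ through $\vp$ leaves the cube in the relative interior of a facet, at a point that is generic within that facet. After permuting and complementing variables, this point is $(\vr,0)$. Let $\vq$ be a point of the ray close to it. Since $\vp$ is regular, Theorem \ref{thm:main} gives $N_k(\vp)\geq N_k(\vq)$ for all $k$. The generating polynomial of the face numbers is multiplicative under products, so \eqref{eq:product} and the induction hypothesis complete the proof.
\end{proof}

Genericity is needed in Theorem \ref{thm:lower}. By Example \ref{ex:four}, the class $\FF_4(1/5)$ has $42<64$ extremal points.

\begin{example}
The number $s_j$ counts the sets of $d+j$ vertices of the $(d-1)$-dimensional cube that lie in no hyperplane. The three-dimensional cube has $12$ planes with four vertices. In the four-dimensional cube, the hyperplanes with more than four vertices are $20$ with eight vertices and $40$ with six. This gives the following bounds for the number of extremal points.
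\[
\begin{array}{c|r|r|r|r}
d&s_0&s_1&\text{minimum, generic }\vp&\text{maximum, all }\vp\\ \hline
3&4&1&8&14\\
4&58&56&64&344\\
5&3{,}008&7{,}408&1{,}024&29{,}856
\end{array}
\]
\end{example}

\subsection{The limits of monotonicity}

Theorem \ref{thm:main} moves all the means towards $1/2$ in proportion. Moving only one of them can reduce the number of extremal points.

\begin{example}
Let $d=3$ and let $\vp$ be generic. The convex hull of $\ZZ\setminus\{\pm\vz_i\}$ is the part of $[-1,1]^3$ where $|\vz_i^\top\vu|\leq1$. By Proposition \ref{prop:generic},
\[
N_0(\vp)=2+3\,\#\{i:|\vz_i^\top\vu|<1\}.
\]
Hence $N_0(0.25,0.2,0.1)=11$, while $N_0(0.35,0.2,0.1)=8$.
\end{example}

For variables with more than two values, monotonicity can fail on a straight line towards the uniform margins, even between generic points.

\begin{example}
Consider $3\times4\times7$ tables with given one-dimensional margins. Fix sets $I$, $J$, $K$ of values of the three variables, of sizes $1$, $1$, $3$. In the $11$-dimensional space of margins, let $H$ be the hyperplane
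\[
P(X_1\in I)+P(X_2\in J)+P(X_3\in K)=1.
\]
We identify each cell of the table with the margins of its point mass. There are $24$ cells below $H$ and $22$ above it, and the other $38$ cells span $H$ affinely. The uniform margins are above $H$, since $1/3+1/4+3/7=85/84$.

Choose a point in the relative interior of the convex hull of these $38$ cells that lies on no other hyperplane spanned by cells. It belongs to some number $\kappa\geq1$ of $10$-dimensional simplices spanned by cells of $H$. At nearby margins off $H$, the extremal tables correspond to the $11$-dimensional simplices of cells that contain the margins. When we cross $H$ at the chosen point, heading for the uniform margins, $24\kappa$ of these simplices are lost and $22\kappa$ are gained.
\end{example}

\section{Conclusion}\label{sec:concl}

The Bernoulli Fr\'echet classes on a ray from $(1/2,\ldots,1/2)$ are, up to scale, sections of one polyhedron, which has a reflection symmetry near each vertex. This symmetry makes the $\sC\sD$-index, and with it every face number, monotone along the regular points of the ray. For equal means in $(0,1/2)$, the combinatorial type changes exactly at the values of $p$ for which a riskless portfolio exists, and the type of one interval never reappears on another. The same construction counts the extremal pmfs at regular margins and gives the largest possible face numbers.

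We leave two questions unanswered. The first is the minimum number of extremal points over all margins, including the non-generic ones. The second concerns the face of $\FF_d(p)$ formed by the pmfs whose sum is minimal in the convex order. The reflection of Proposition \ref{prop:reflect} need not preserve this face, so our argument does not describe how its face numbers vary with $p$.

\begin{thebibliography}{}

\bibitem[Alon and V\~u(1997)]{AV97}
Alon, N. and V\~u, V.~H. (1997).
Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs.
{\em Journal of Combinatorial Theory, Series A}, 79:133--160.

\bibitem[Bayer and Klapper(1991)]{BK91}
Bayer, M.~M. and Klapper, A. (1991).
A new index for polytopes.
{\em Discrete \& Computational Geometry}, 6:33--47.

\bibitem[Bolker(1972)]{Bo72}
Bolker, E.~D. (1972).
Transportation polytopes.
{\em Journal of Combinatorial Theory, Series B}, 13:251--262.

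\bibitem[De~Loera et~al.(2009)]{DKOS09}
De~Loera, J.~A., Kim, E.~D., Onn, S., and Santos, F. (2009).
Graphs of transportation polytopes.
{\em Journal of Combinatorial Theory, Series A}, 116:1306--1325.

\bibitem[Ehrenborg and Karu(2007)]{EK07}
Ehrenborg, R. and Karu, K. (2007).
Decomposition theorem for the cd-index of Gorenstein* posets.
{\em Journal of Algebraic Combinatorics}, 26:225--251.

\bibitem[Fontana and Semeraro(2018)]{FS18}
Fontana, R. and Semeraro, P. (2018).
Representation of multivariate Bernoulli distributions with a given set of specified moments.
{\em Journal of Multivariate Analysis}, 168:290--303.

\bibitem[Fontana and Semeraro(2022)]{FS22}
Fontana, R. and Semeraro, P. (2022).
High dimensional Bernoulli distributions: algebraic representation and applications.
arXiv:2205.12744.

\bibitem[Fontana and Semeraro(2026)]{FS26}
Fontana, R. and Semeraro, P. (2026).
Fr\'echet classes of high-dimensional Bernoulli distributions.
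arXiv:2612.11479.

\bibitem[G\"artner and Welzl(2001)]{GW01}
G\"artner, B. and Welzl, E. (2001).
A simple sampling lemma: analysis and applications in geometric optimization.
{\em Discrete \& Computational Geometry}, 25:569--590.

\bibitem[Hausel and Sturmfels(2002)]{HS02}
Hausel, T. and Sturmfels, B. (2002).
Toric hyperk\"ahler varieties.
{\em Documenta Mathematica}, 7:495--534.

\bibitem[Klee and Witzgall(1968)]{KW68}
Klee, V. and Witzgall, C. (1968).
Facets and vertices of transportation polytopes.
In {\em Mathematics of the Decision Sciences, Part 1}, pages 257--282. American Mathematical Society.

\bibitem[Koml\'os(1967)]{Ko67}
Koml\'os, J. (1967).
On the determinant of $(0,1)$ matrices.
{\em Studia Scientiarum Mathematicarum Hungarica}, 2:7--21.

\bibitem[Lee(1991)]{Lee91}
Lee, C.~W. (1991).
Winding numbers and the generalized lower-bound conjecture.
In {\em Discrete and Computational Geometry}, DIMACS Series 6, pages 209--219. American Mathematical Society.

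\bibitem[Lee(2011)]{Lee11}
Lee, C.~W. (2011).
Sweeping the cd-index and the toric $h$-vector.
{\em Electronic Journal of Combinatorics}, 18:P66.

\bibitem[Liu(1990)]{Liu90}
Liu, R.~Y. (1990).
On a notion of data depth based on random simplices.
{\em The Annals of Statistics}, 18:405--414.

\bibitem[Mutti and Semeraro(2023)]{MS23}
Mutti, A. and Semeraro, P. (2023).
Symmetric Bernoulli distributions and minimal dependence copulas.
arXiv:2309.17346.

\bibitem[Stanley(1994)]{St94}
Stanley, R.~P. (1994).
Flag $f$-vectors and the cd-index.
{\em Mathematische Zeitschrift}, 216:483--499.

\bibitem[Welzl(2001)]{We01}
Welzl, E. (2001).
Entering and leaving $j$-facets.
{\em Discrete \& Computational Geometry}, 25:351--364.

\bibitem[Yemelichev et~al.(1984)]{YKK84}
Yemelichev, V.~A., Kovalev, M.~M., and Kravtsov, M.~K. (1984).
{\em Polytopes, Graphs and Optimisation}.
Cambridge University Press.

\end{thebibliography}

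\end{document}
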